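# The Cycle Polytope of a Binary Matroid with No $M(K_t)^*$ Minor

Claude

*Autonomous unpublished manuscript*

Let $P(M)$ be the cycle polytope of a binary matroid $M$, and let $Q(M)$ be its relaxation by the trivial and cocircuit inequalities. Barahona and Grötschel showed that the two coincide exactly when $M$ has no $F_7^*$, $R_{10}$ or $M(K_5)^*$ minor. We prove that for each $t$ a single increasing homeomorphism of $[0,1]$, applied to every coordinate, maps $Q(M)$ into $P(M)$ for all binary matroids $M$ with no $M(K_t)^*$ minor. A minor-closed class of binary matroids admits such a map if and only if it omits some $M(K_t)^*$. For $t\ge5$ the map cannot be Lipschitz.

## 1. Introduction

Let $M$ be a binary matroid on $E$. A *cycle* is a possibly empty disjoint union of circuits, and $P(M)$ is the convex hull of the incidence vectors of the cycles. It is contained in the polytope $Q(M)$ of all $x\in[0,1]^E$ satisfying
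$$x(F)-x(C\setminus F)\le |F|-1\qquad\text{for all cocircuits $C$ and all $F\subseteq C$ with $|F|$ odd.}\tag{1.1}$$
Using a theorem of Seymour [19], Barahona and Grötschel [1, Theorem (3.5)] proved that $P(M)=Q(M)$ if and only if $M$ has no $F_7^*$, $R_{10}$ or $M(K_5)^*$ minor.

We ask what $Q(M)$ says about $P(M)$ when these minors are present. For a real function $\varphi$, write $\varphi(x)$ for the vector $(\varphi(x_e))_{e\in E}$. Our main result, Theorem (4.3), gives for each $t$ an increasing homeomorphism $\varphi$ of $[0,1]$ such that
$$\varphi(Q(M))\subseteq P(M)\subseteq Q(M)\tag{1.2}$$
for every binary matroid $M$ with no $M(K_t)^*$ minor. It satisfies $\varphi(1-s)=1-\varphi(s)$, and $\varphi(s)=O((\log\frac1s)^{-\gamma})$ as $s\to0$ for some $\gamma=\gamma(t)>0$.

The theorem of [1] identifies the matroids for which $\varphi$ can be the identity. Allowing a change of scale, we may drop the excluded minors $F_7^*$ and $R_{10}$ and replace $K_5$ by any complete graph. The result is not a linear description of $P(M)$. Section 5 shows that the class of matroids cannot be enlarged, in the sense that no $\varphi$ serves a minor-closed class containing every $M(K_t)^*$. It also shows that $\varphi$ cannot be Lipschitz, already for $t=5$.

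Let us compare this with earlier work. Grötschel and Truemper [10, 11] found further facets of $P(M)$ and treated matroids composed from well-understood pieces by small sums. Chimani et al. [2] described the cut polytopes of graphs with no $K_{3,3}$ minor, and Gouveia et al. [9] studied semidefinite relaxations of $P(M)$.

For cut polytopes of graphs with no $K_t$ minor, the decomposition of Klein, Plotkin and Rao [13] gives a linear bound in our Corollary (4.4). For bounded treewidth, a constant-factor approximation of the cut cone follows from the recent preprint [15]. We do not improve those estimates for graphs, and Theorem (5.2) shows that the linear bound fails for binary matroids. The form of (1.2) resembles the map $\frac1\pi\arccos$ of Goemans and Williamson [8], which sends a semidefinite relaxation into the cut polytope.

We use no decomposition theorem. The only structural input is the density theorem of Geelen and Whittle [7]. The idea of reading it as a bound on the number of distinct restrictions of the columns of a matrix is due to Davies, Hatzel, Knauer, McCarty and Ueckerdt [4]. Repeated contraction of a heavy independent set was used for planar graphs by Czygrinow, Hańćkowiak and Wawrzyniak [3]. The main new step is Theorem (3.3), which controls short cycles under such a contraction in a matroid.

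Matroid terminology follows Oxley [16]. We write $x(F)=\sum_{e\in F}x_e$ and identify $0/1$-vectors with vectors over $GF(2)$. For $a\in\{0,1\}^E$, the vector $x\oplus a$ is obtained from $x$ by replacing $x_e$ by $1-x_e$ whenever $a_e=1$.

## 2. Sparse Matroids and Affine Spaces

It is convenient to work with the dual matroid $N=M^*$. Call a binary matroid *$D$-sparse* if each of its simple minors $N'$ has at most $D\,r(N')$ elements.

**(2.1) Theorem** (Geelen and Whittle [7]). *For each $t$ there is a positive integer $D$ such that every binary matroid with no $M(K_t)$ minor is $D$-sparse.*

We fix $D$. The constants $c_1,c_2,\dots$, and those hidden in $O(\cdot)$, depend only on $D$. In a simple $D$-sparse matroid any $j$ elements have rank at least $j/D$. Hence, for nonnegative weights, the greedy basis carries at least a fraction $1/D$ of the total weight.

A *system* is a nonempty affine subspace $\mathcal A$ of $GF(2)^E$, and $P(\mathcal A)$ is its convex hull in $\mathbb R^E$. These are the nonempty polytopes $P(M,b)$ of [1]. The *matroid of $\mathcal A$* is the binary matroid $N$ whose cycles are the sets $Z$ for which $z(Z)\bmod 2$ is constant over $z\in\mathcal A$. A cycle is *balanced* if this constant is $0$, and *unbalanced* otherwise.

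The projection of $\mathcal A$ onto $E'\subseteq E$ has matroid $N|E'$. The coordinates in an independent set $T$ can be prescribed arbitrarily. For such $T$ and for $R\subseteq E\setminus T$, let $\mathcal A[T,R]$ be the projection of $\{z\in\mathcal A: z_e=0\text{ for all }e\in T\}$ onto $E\setminus(T\cup R)$. Its matroid is $N/T\backslash R$. Its cycles are the sets $Z\setminus T$ with $Z$ a cycle of $N$ avoiding $R$, and $Z\setminus T$ is balanced exactly when $Z$ is.

A vector $x\in[0,\frac12]^E$ is *$(k,\delta)$-feasible* for $\mathcal A$ if every cycle $Z$ of $N$ with $|Z|\le k$ satisfies

(i) $x(Z)\ge1-\delta$ if $Z$ is unbalanced;

(ii) $x_e\le x(Z\setminus\{e\})+\delta$ for all $e\in Z$.

Our first lemma uses the change of variables of [1, Lemma (2.1)].

**(2.2) Lemma.** *Let $x\in Q(M)$. Put $a_e=1$ if $x_e>\frac12$, and $a_e=0$ otherwise. Let $\mathcal A$ consist of the vectors $z\oplus a$, where $z$ is the incidence vector of a cycle of $M$. Then $\mathcal A$ has matroid $M^*$, and $x'=x\oplus a$ is $(k,0)$-feasible for $\mathcal A$ for all $k$.*

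*Proof.* The cycles of the matroid of $\mathcal A$ are the cocycles of $M$, and $Z$ is balanced when $a(Z)$ is even. Let $C$ be a cocircuit of $M$, let $e\in C$, and put $F=\{f\in C:a_f=1\}$.

If $|F|$ is odd, (1.1) reads $x'(C)\ge1$. Then also $x'(C\setminus\{e\})\ge 1-x'_e\ge x'_e$. If $|F|$ is even, (1.1) for $F\triangle\{e\}$ reads $x'(C\setminus\{e\})\ge x'_e$. The inequalities for cocycles follow by decomposing them into cocircuits. ∎

A *simplifying set* of $N$ contains no loop and exactly one element of each parallel class.

**(2.3) Lemma.** *Let $0\le\delta<\frac12$, and let $x$ be $(2,\delta)$-feasible for $\mathcal A$. Let $f:[0,\frac12]\to[0,\frac12]$ satisfy $f(\frac12)=\frac12$, and $|f(s)-f(s')|\le\varepsilon$ whenever $|s-s'|\le\delta$. Suppose that $y\in P(\mathcal A)$ agrees with $f(x)$ on a simplifying set $E'$. Then $x_e\le\delta$ and $y_e=0$ for each loop $e$, and $|y_e-f(x_e)|\le2\varepsilon$ for every other element.*

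*Proof.* A loop is balanced by (i), so $y_e=0$, and (ii) gives $x_e\le\delta$.

Now let $e\notin E'$ be parallel to $e'\in E'$. If $\{e,e'\}$ is balanced, then $y_e=f(x_{e'})$, and $|x_e-x_{e'}|\le\delta$ by (ii). Otherwise $y_e=1-f(x_{e'})$, and by (i) both $x_e$ and $x_{e'}$ lie within $\delta$ of $\frac12$. The bound follows in both cases. ∎

Put $\eta=1/(8D^2)$. The next lemma is a Riesz product argument of the kind used for Sidon sets; compare [5].

**(2.4) Lemma.** *If the matroid of $\mathcal A$ is simple and $D$-sparse, then $P(\mathcal A)$ contains the cube $[\frac12-\eta,\frac12+\eta]^E$.*

*Proof.* By separation, it suffices to show that whenever $\sum_e|c_e|=1$, some $z\in\mathcal A$ has $\sum_e c_e(1-2z_e)\ge2\eta$.

Take a basis $B$ with $\sum_{e\in B}|c_e|\ge1/D$, and put $\theta=1/(2D)$. Choose the signs $1-2z_e$, $e\in B$, independently, with means $\theta\operatorname{sign}(c_e)$. They determine $z\in\mathcal A$. Since the matroid is simple, each remaining sign is, up to a fixed factor $\pm1$, a product of at least two of them. The expected value of the sum is therefore at least $\theta/D-\theta^2=2\eta$. ∎

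## 3. Contracting a Heavy Independent Set

In this section we show that a constant fraction of a weighted independent set can be contracted so that, after a few deletions, every short cycle comes from a cycle that was already fairly short. We need two lemmas about vectors. The first is proved by a counting argument, related in spirit to that of Park and Pham [17].

**(3.1) Lemma.** *There is a positive integer $c_1$ with the following property. Let $n,k\ge1$, and let $\mathcal V\subseteq GF(2)^n$ with $|\mathcal V|\le2Dn$. Then there is a set $J$ of at least $n/4$ coordinates such that, if a sum of at most $k$ members of $\mathcal V$ has its support in $J$, then this support has size at most $c_1k$.*

*Proof.* Choose $\alpha\in(0,1)$ with $(2eD/\alpha)^{2\alpha}\le2^{1/16}$, and an integer $c_1\ge\max\{16,2/\alpha\}$. If $n\le c_1k$, take all coordinates. So assume $n>16$ and $k<\alpha n/2$.

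For $K\subseteq\mathcal V$ and a set $Y$ of coordinates, let $U(K,Y)$ be the union of the supports of those vectors in the span of $K$ that vanish on $Y$. There are at most $2^{n/16}$ pairs $(K,Y)$ with $|K|,|Y|\le\alpha n$.

Let $J_0$ be a uniformly random set of coordinates. The probability that $J_0$ contains one of these sets $U(K,Y)$ of size greater than $n/8$ is at most $2^{-n/16}<\frac12$. We can thus fix $J_0$ with $|J_0|\ge n/2$ that contains none of them.

Let $U(K)$ be the union of the supports of the vectors in the span of $K$ that vanish outside $J_0$. These vectors form a subspace of the span, which is cut out by at most $|K|$ coordinate equations. Hence $U(K)=U(K,Y)$ for some $Y$ with $|Y|\le|K|$. It follows that $|U(K)|\le n/8$ whenever $|K|\le\alpha n$.

Among the sets $K$ of size at most $\alpha n$, choose one maximizing
$$|U(K)|-\frac{|K|}{4\alpha}.$$
The maximum is nonnegative, so $|K|\le\alpha n/2$. Put $J=J_0\setminus U(K)$, so that $|J|\ge3n/8$.

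Suppose that $v$ is the sum of a set $K'\subseteq\mathcal V$ with $|K'|\le k$, and that its support lies in $J$. Then $|K\cup K'|\le\alpha n$, and $U(K\cup K')$ contains the disjoint sets $U(K)$ and $\operatorname{supp}v$. By maximality, $|\operatorname{supp}v|\le k/(4\alpha)\le c_1k$. ∎

The sampling step in the second lemma is adapted from Katz and Trevisan [12].

**(3.2) Lemma.** *Let $n,h\ge1$, and let $(p_i)$ be a family of at most $2Dn$ vectors in a binary vector space. Put $q=(32D)^h$ and $\Delta=h(hq)^h$. There is a subspace $H$ of dimension at most $n/8$ such that, in the matroid represented by the $p_i$ modulo $H$, each element lies in at most $\Delta$ circuits of size at most $h$.*

*Proof.* Start with $H_0=\{0\}$. As long as possible, choose a vector $v_j\notin H_{j-1}$ for which there are $q$ disjoint subfamilies, each of size at most $h$ and each with sum in $v_j+H_{j-1}$. Let $H_j$ be the span of $H_{j-1}$ and $v_j$. Suppose that the process ends with $H=H_d$.

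Select each member of the family independently with probability $\rho=1/(32D)$. For each $j$, with probability at least $1-(1-\rho^h)^q\ge\frac12$, one of the $q$ subfamilies is selected entirely. In that case the span of the selection meets $v_j+H_{j-1}$. Vectors taken from these cosets for different $j$ are linearly independent. Taking expectations gives $d/2\le2Dn\rho$, that is, $d\le n/8$.

Suppose that an element lies in more than $\Delta$ circuits of size at most $h$ modulo $H$. By the sunflower lemma [6], $q$ of these circuits have all their pairwise intersections equal to one set $X$. This set is a nonempty proper subset of a circuit, so its sum $v$ is not in $H$. Removing $X$ from the $q$ circuits leaves $q$ disjoint subfamilies with sums in $v+H$. The process could therefore have continued, a contradiction. ∎

**(3.3) Theorem.** *There is an integer $c_2\ge2$ with the following property. Let $N$ be a $D$-sparse binary matroid on $E$, let $I$ be independent, let $u\in\mathbb R_+^I$ and $w\in\mathbb R_+^E$, and let $k\ge2$ be an integer. Then there are disjoint sets $T\subseteq I$ and $R\subseteq E$ such that*

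(a) *$u(T)\ge u(I)/34$ and $w(R)\le2^{-k}w(E)$;*

(b) *every cycle $Z$ of $N$ with $Z\cap R=\emptyset$ and $|Z\setminus T|\le k$ has $|Z|\le k^{c_2}$.*

*Proof.* The set $T$ will be a random half of a fixed subset $J$ of $I$. We construct $J$, then define $R$, and finally verify (b).

*Levels.* We may assume $I\ne\emptyset$. By adding coloops of weight zero to $N$ and to $I$, we may also assume $|I|=2^\ell-1$. List $I$ in order of nonincreasing $u$, and cut the list into consecutive *levels* $I_1,\dots,I_\ell$, where $|I_a|=n_a=2^{a-1}$.

Extend $I$ to a basis $B$. For $e\in E$, let $v_e\in GF(2)^I$ consist of the $I$-coordinates of $e$ in the standard representation with respect to $B$. Thus the elements of $I$ give the unit vectors, and $\sum_{e\in Z}v_e=0$ for every cycle $Z$.

The *$a$-type* of $e$ is the restriction of $v_e$ to $I_1\cup\dots\cup I_a$. Let $\mathcal P_a$ be the set of $a$-types that occur. They represent a contraction of $N$ of rank $2^a-1$, so
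$$|\mathcal P_a|\le D(2^a-1)+1\le2Dn_a .$$

Put $h=(c_1+1)k$. Apply Lemmas (3.1) and (3.2) to the vectors $\tau|I_a$, $\tau\in\mathcal P_a$, obtaining a set $J_a^0\subseteq I_a$ and a subspace $H_a$ of $GF(2)^{I_a}$. Let $N_a$ be the matroid on $\mathcal P_a$ represented by these vectors modulo $H_a$. Choose $J_a\subseteq J_a^0$ with $|J_a|\ge n_a/8$ whose unit vectors are independent modulo $H_a$.

Let $J=\bigcup_aJ_a$. We have $J_1=I_1$, and $u(J_a)\ge u(I_{a+1})/16$ for $a<\ell$. Hence $u(J)\ge u(I)/17$.

*Walks.* A *state* is a pair $(a,S)$, where $0\le a\le\ell$ and $S$ is a multiset of at most $k$ members of $\mathcal P_a$. For $b\le a$, let $S_b$ be the multiset of their restrictions to the first $b$ levels. For $1\le b\le a$, put
$$\sigma_b(S)=\sum_{\tau\in S}\tau|I_b \pmod{H_b}.$$
The *next level* of the state is the largest $b\le a$ with $\sigma_b(S)\neq0$. If there is no such $b$, no move is possible. Otherwise there are two kinds of move.

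- The *plain move* leads to $(b-1,S_{b-1})$. It is allowed only if $\sigma_b(S)$ is, modulo $H_b$, the sum of the unit vectors of a subset of $J_b$. This subset is unique and nonempty, and we call it the *toll* of the move.
- An *exchange move* leads to $(b-1,S'_{b-1})$. Here $S'$ is any multiset of at most $k$ members of $\mathcal P_b$, each of which belongs to $S_b$ or lies with a member of $S_b$ in a circuit of $N_b$ of size at most $h$.

By Lemma (3.2), a state has at most $\Gamma=(1+k(1+h\Delta))^k$ exchange moves, and $\log\Gamma=O(k^3)$.

A *walk from $g\in E$* is a sequence of moves starting at $(\ell,\{v_g\})$. The number of walks from $g$ with exactly $\lambda$ plain moves and at most $k^2$ exchange moves is at most
$$(k^2+1)\big((\lambda+k^2)\Gamma\big)^{k^2}.$$
Choose an integer $\lambda=O(k^5)$ for which this is at most $2^{\lambda-k-2}$.

Now let $T$ be a uniformly random subset of $J$. A walk is *paid* if all its tolls are contained in $T$. Let $R$ be the set of those $g\in E\setminus T$ from which there is a paid walk with exactly $\lambda$ plain moves and at most $k^2$ exchange moves.

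The tolls of a walk lie in different levels, so a given walk with $\lambda$ plain moves is paid with probability at most $2^{-\lambda}$. Thus $\Pr[g\in R]\le2^{-k-2}$. By Markov's inequality, $w(R)>2^{-k}w(E)$ has probability at most $\frac14$. By symmetry, $u(T)\ge u(J)/2$ has probability at least $\frac12$. We fix an outcome satisfying (a).

*Proof of* (b). Let $Z$ be as in (b), and write $K=Z\setminus T=\{g_1,\dots,g_{k'}\}$, where $k'\le k$. Put $Z_b=Z\cap T\cap I_b$. The incidence vector of $Z_b$ equals $\sum_{e\in K}v_e|I_b$, so Lemma (3.1) gives
$$|Z_b|\le c_1k\qquad\text{for every }b.$$
It remains to bound the number of levels with $Z_b\ne\emptyset$.

Give $g_i$ the label $i$. The labels will change, and *cluster $i$* always means the set of elements of $K$ whose current label is $i$. We process the levels in the order $b=\ell,\ell-1,\dots,1$. A cluster is *active* at level $b$ if the vectors $v_e|I_b$ of its members have nonzero sum modulo $H_b$.

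Let $W$ be the union of $Z_b$ and the active clusters. The vectors $v_e|I_b$, $e\in W$, sum to zero modulo $H_b$. Partition $W$ into minimal nonempty sets with this zero-sum property, called *parts*. In each part, give all elements of $K$ the smallest label occurring among them. This completes the processing of level $b$. Clusters that are not active are unaffected.

Call the level *changing* if some label changes. Labels only decrease, so at most $k^2$ levels are changing.

We claim that the types of the members of cluster $i$ trace a paid walk from $g_i$, with one move at each level where the cluster is active. The move is an exchange move at a changing level and the plain move otherwise.

Since a cluster is unaffected while it is inactive, its next active level $b$ is the next level of its current state. A part has at most $k+c_1k=h$ elements. By minimality, either it consists of two elements with the same $b$-type, or its $b$-types are distinct and form a circuit of $N_b$. Each member of cluster $i$ after the relabelling lies in a part together with a former member. So the passage to the new cluster is a permitted exchange move.

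If the level is not changing, all elements of $K$ in any one part have the same label. Summing over the parts that meet cluster $i$ shows that its sum is, modulo $H_b$, the sum of the unit vectors of a subset of $Z_b$. So the plain move is allowed, and its toll lies in $T$. This proves the claim.

Each of these walks has at most $k^2$ exchange moves. Since $g_i\notin T\cup R$, each has fewer than $\lambda$ plain moves. Hence at most $k^2+k\lambda$ levels have an active cluster.

At any other level the unit vectors of $Z_b$ sum to zero modulo $H_b$. They are independent modulo $H_b$, so $Z_b=\emptyset$. Consequently
$$|Z|\le k+c_1k(k^2+k\lambda)=O(k^7),$$
which is at most $k^{c_2}$ for a suitable $c_2$. ∎

## 4. Mapping $Q(M)$ into $P(M)$

We first iterate Theorem (3.3) in order to fix almost all small coordinates of a feasible vector at zero.

**(4.1) Lemma.** *There is a constant $c_3$ such that, for $0<\varepsilon\le\frac12$ and each integer $k\ge4/\varepsilon$, there is an integer $L$ with $k\le L\le k^{\varepsilon^{-c_3}}$ and the following property. Let $\mathcal A$ be a system with $D$-sparse matroid $N$, and let $x$ be $(L,s)$-feasible for $\mathcal A$. Then there is a random pair $(T,R)$ of disjoint sets such that*

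(a) *$T$ is independent, $x_e\le s$ for all $e\in T$, and the restriction of $x$ is $(k,(L+1)s)$-feasible for $\mathcal A[T,R]$;*

(b) *each element is lost with probability at most $\varepsilon$. Here $e$ is* lost *if $e\in R$, or if $x_e\le s$ and $e\notin\operatorname{cl}_N(T)$.*

*Proof.* Put $m=\lceil34D\ln(2/\varepsilon)\rceil$, $k_0=k$, $k_{i+1}=k_i^{c_2}$, and $L=k_m$. The bound on $L$ follows. By the minimax theorem, it suffices to find, for each $w\ge0$ with $w(E)=1$, one pair satisfying (a) whose lost elements have weight at most $\varepsilon$.

We construct minors $N^m=N,N^{m-1},\dots,N^0$. Let $F_i$ be the set of nonloops $e$ of $N^i$ with $x_e\le s$.

Given $N^{i+1}$, take a simplifying set of $N^{i+1}|F_{i+1}$. Let the weight $u$ of each of its elements be the $w$-weight of its parallel class in this restriction. Choose an independent subset $I$ with $u(I)\ge w(F_{i+1})/D$. Apply Theorem (3.3) to $N^{i+1}$ with parameter $k_i$, obtaining $T_i$ and $R_i$, and put $N^i=N^{i+1}/T_i\backslash R_i$.

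The parallel classes of the elements of $T_i$ are disjoint from $F_i$. Hence
$$w(F_i)\le\Big(1-\frac1{34D}\Big)w(F_{i+1}).$$
Let $T=\bigcup T_i$ and $R=\bigcup R_i$. Then $T$ is independent, and every lost element lies in $F_0\cup R$. Moreover $w(F_0)\le\varepsilon/2$ and $w(R)\le\sum_i2^{-k_i}\le2^{1-k}\le\varepsilon/2$.

By Theorem (3.3)(b), a cycle of $N^i$ of size at most $k_i$ extends, by elements of $T_i$, to a cycle of $N^{i+1}$ of size at most $k_{i+1}$. So a cycle $Z$ of $N^0$ with $|Z|\le k$ extends, by elements of $T$, to a cycle $\tilde Z$ of $N$ with $|\tilde Z|\le L$. Both are balanced or both are unbalanced, and $x(\tilde Z\setminus Z)\le Ls$. Inequalities (i) and (ii) for $\tilde Z$ now give (a). ∎

We shall obtain $\varphi$ as a limit of functions that need not vanish at $0$. For an integer $k\ge2$, call $f:[0,\frac12]\to[0,\frac12]$ *$k$-good* if

- $f$ is nondecreasing and $k$-Lipschitz, and $f(\frac12)=\frac12$;
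- $f(x)\in P(\mathcal A)$ whenever the matroid of $\mathcal A$ is simple and $D$-sparse and $x$ is $(k,1/k)$-feasible for $\mathcal A$.

The next lemma lowers the value at $0$.

**(4.2) Lemma.** *There is a constant $c_4>0$ with the following property. Let $0<\mu\le\frac14$, let $k\ge16/(\eta\mu)$, and let $f$ be $k$-good. Then there is a continuous nonincreasing function $g:[0,\frac12]\to[0,1]$, with $g(0)=1$ and $g(\frac12)=0$, such that*
$$f'=(1-\mu)\big(f-f(0)g\big)+\frac\mu2$$
*is $k'$-good for some integer $k'$ with $k^2\le k'\le k^{\mu^{-c_4}}$.*

*Proof.* Put $\varepsilon=\eta\mu/4$, and take $L$ from Lemma (4.1). Let $p=\lceil1/\varepsilon\rceil$ and
$$\delta_i=k^{-2}(L+1)^{-i}\quad(0\le i\le p),\qquad k'=2/\delta_p .$$
The bounds on $k'$ hold for a suitable $c_4$. Note that $f$ varies by at most $1/k\le\varepsilon$ on any interval of length $\delta_0$.

For $1\le i\le p$, let $g_i$ equal $1$ on $[0,\delta_i]$, equal $0$ on $[\delta_{i-1},\frac12]$, and be linear in between. Let $g$ be the average of the $g_i$. Then $f'$ is nondecreasing and $k'$-Lipschitz, with $f'(0)=\mu/2$ and $f'(\frac12)=\frac12$.

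Let $\mathcal A$ have a simple $D$-sparse matroid $N$, and let $x$ be $(k',1/k')$-feasible. Fix $i$, and apply Lemma (4.1) with $s=\delta_i$. For each outcome $(T,R)$, the restriction of $x$ is $(k,\delta_{i-1})$-feasible for $\mathcal A[T,R]$.

Since $f$ is $k$-good, the restriction of $f(x)$ to a simplifying set of $N/T\backslash R$ lies in the polytope of the corresponding projection. Lift it to a point $y\in P(\mathcal A)$ that vanishes on $T$. By Lemma (2.3), each $e\notin R$ satisfies:

- if $e\in\operatorname{cl}_N(T)$, then $x_e\le\delta_{i-1}$ and $y_e=0$;
- otherwise, $|y_e-f(x_e)|\le2\varepsilon$.

Let $y^i\in P(\mathcal A)$ be the expectation of $y$. We compare $y^i_e$ with the number $f(x_e)-f(0)g_i(x_e)$, which lies in $[0,\frac12]$.

If $x_e\le\delta_i$, this number is at most $\varepsilon$, and $y_e=0$ unless $e$ is lost. The difference is then at most $\varepsilon$. If $x_e>\delta_{i-1}$, the number is $f(x_e)$, and $y_e$ is within $2\varepsilon$ of it unless $e$ is lost. The difference is then at most $3\varepsilon$. In the remaining case the difference is at most $1$, and for a given $e$ this case occurs for at most one $i$.

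Let $\bar y$ be the average of $y^1,\dots,y^p$, and put $v=f(x)-f(0)g(x)$. We have shown that $\|v-\bar y\|_\infty\le4\varepsilon=\eta\mu$. By Lemma (2.4), the point
$$y'=\tfrac12\mathbf 1+\frac{1-\mu}{\mu}(v-\bar y)$$
belongs to $P(\mathcal A)$. Hence so does $f'(x)=(1-\mu)\bar y+\mu y'$. ∎

We can now prove the main result.

**(4.3) Theorem.** *For each $t$ there are an increasing homeomorphism $\varphi$ of $[0,1]$ and constants $c,\gamma>0$ such that*
$$\varphi(Q(M))\subseteq P(M)$$
*for every binary matroid $M$ with no $M(K_t)^*$ minor. Moreover $\varphi(1-s)=1-\varphi(s)$ for all $s$, and*
$$\varphi(s)\le c\,\big(\log\tfrac1s\big)^{-\gamma}\qquad\text{for }0<s\le\tfrac12 .$$

*Proof.* Take $D$ from Theorem (2.1). By Lemma (2.4), the function $f_0(s)=\frac12-\eta+2\eta s$ is $k_0$-good for $k_0=64/\eta$.

Put $\mu_j=2^{-2^{j+1}}$, so that $\mu_0=\frac14$ and $\mu_{j+1}=\mu_j^2$. Apply Lemma (4.2) repeatedly, with $\mu=\mu_j$ at step $j$, to obtain $k_j$-good functions $f_j$. The hypothesis $k_j\ge16/(\eta\mu_j)$ persists because $k_{j+1}\ge k_j^2$. We have $f_{j+1}(0)=\mu_j/2$ and
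$$-f_j(0)\le f_{j+1}-f_j\le\mu_j/2 .$$
So the $f_j$ converge uniformly to a continuous function $f$ with $f(0)=0$ and $f(\frac12)=\frac12$.

For $s<s'$ we have $f_{j+1}(s')-f_{j+1}(s)\ge(1-\mu_j)(f_j(s')-f_j(s))$. Since $\sum_j\mu_j<\frac12$, it follows that $f(s')-f(s)\ge\eta(s'-s)$. Thus $f$ extends to an increasing homeomorphism $\varphi$ of $[0,1]$ with $\varphi(1-s)=1-\varphi(s)$.

To estimate $f$ near $0$, note that
$$\log k_j\le(\log k_0)\prod_{i<j}\mu_i^{-c_4}\le(\log k_0)\,\mu_j^{-c_4}.$$
Let $j\ge1$ and $k_{j+1}^{-2}<s\le k_j^{-2}$. Then
$$f(s)\le f_j(0)+\frac1{k_j}+\sum_{i\ge j}\frac{\mu_i}2\le\mu_{j-1},\qquad \log\frac1s\le2(\log k_0)\,\mu_{j-1}^{-4c_4}.$$
This gives the stated bound with $\gamma=1/(4c_4)$. The range $s>k_1^{-2}$ is covered by enlarging $c$.

Finally, let $M$ have no $M(K_t)^*$ minor, and let $x\in Q(M)$. Take $a$, $\mathcal A$ and $x'$ from Lemma (2.2). The matroid $M^*$ of $\mathcal A$ is $D$-sparse. Let $E'$ be a simplifying set of it.

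For every $j$, the restriction of $f_j(x')$ to $E'$ lies in the projection of $P(\mathcal A)$ onto $E'$. This projection is closed, so some $y\in P(\mathcal A)$ agrees with $f(x')$ on $E'$. Lemma (2.3), with $\delta=\varepsilon=0$, gives $y=f(x')$. Therefore $\varphi(x)=y\oplus a$ belongs to $P(M)$. ∎

Up to scaling and an additive constant, every nonzero linear objective on $[0,1]^E$ has the form $\sum_ew_e|x_e-a_e|$, with $a\in\{0,1\}^E$, $w\ge0$ and $w(E)=1$. Let $d_P$ and $d_Q$ be its minima over $P(M)$ and $Q(M)$. In coding terms, $d_P$ is the relative weighted distance from $a$ to the nearest codeword.

**(4.4) Corollary.** *If the binary matroid $M$ has no $M(K_t)^*$ minor, then*
$$d_Q\le d_P\le\varphi\big(\sqrt{d_Q}\big)+\sqrt{d_Q}.$$
*In particular, $d_P$ tends to $0$ with $d_Q$, at a rate depending only on $t$.*

*Proof.* Let $x\in Q(M)$ attain $d_Q$. The elements with $|x_e-a_e|>\sqrt{d_Q}$ have total weight at most $\sqrt{d_Q}$. Evaluate the objective at $\varphi(x)\in P(M)$, using $|\varphi(x_e)-a_e|=\varphi(|x_e-a_e|)$. ∎

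Suppose that $g\ge2$ and that every cocircuit of $M$ of odd cardinality has at least $g$ elements. Then
$$\big(1-\tfrac1g\big)\mathbf 1\in Q(M).\tag{4.5}$$
Indeed, for this vector (1.1) reads $|F|/g+|C\setminus F|(1-1/g)\ge1$. This holds if $F\ne C$, since $F$ is nonempty, and it holds by assumption if $F=C$. Applying Theorem (4.3) to $M=N^*$ gives the following.

**(4.6) Corollary.** *Let $N$ be a binary matroid with no $M(K_t)$ minor in which every circuit of odd cardinality has at least $g\ge2$ elements. Then there is a random cocycle of $N$ that contains each element with the same probability, and this probability is at least $1-c(\log g)^{-\gamma}$.*

## 5. The Excluded Minor and the Modulus of Continuity

We now show that the hypothesis of Theorem (4.3) is the right one. The obstruction is the familiar one for graphs of large girth; see Poljak and Tuza [18].

**(5.1) Theorem.** *For a minor-closed class $\mathcal M$ of binary matroids, the following are equivalent.*

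(a) *$M(K_t)^*\notin\mathcal M$ for some $t$.*

(b) *Some increasing homeomorphism $\varphi$ of $[0,1]$ satisfies $\varphi(Q(M))\subseteq P(M)$ for all $M\in\mathcal M$.*

(c) *For every $\varepsilon>0$ there is $\delta>0$ such that $d_Q\le\delta$ implies $d_P\le\varepsilon$, for all $M\in\mathcal M$ and all $a$ and $w$.*

*Proof.* Theorem (4.3) and Corollary (4.4) show that (a) implies (b) and (c).

If (a) fails, then $\mathcal M$ contains every cographic matroid. By [14], there are $18$-regular graphs $G$ of arbitrarily large girth $g$ whose least eigenvalue is at least $-2\sqrt{17}$. A cut of such a graph contains at most a fraction $\frac12+\frac{\sqrt{17}}{18}<\frac34$ of the edges.

Take $M=M(G)^*$. By (4.5), condition (b) would give $\varphi(1-1/g)\le\frac34$ for arbitrarily large $g$, which contradicts continuity at $1$. For $a=\mathbf 1$ and uniform $w$ we have $d_Q\le1/g$ and $d_P\ge\frac14$, so (c) fails too. ∎

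The last example shows that $F_7^*$ cannot be admitted at the price of a constant factor. It uses the standard substitution of the Fano clutter into itself.

**(5.2) Theorem.** *For every $j\ge1$ there is a binary matroid $M_j$ on $7^j$ elements, with no $M(K_5)^*$ minor, such that $(1-3^{-j})\mathbf 1\in Q(M_j)$ and every cycle of $M_j$ omits at least $3^j$ elements.*

*Consequently the ratio $d_P/d_Q$ is unbounded on binary matroids with no $M(K_5)^*$ minor. For $t\ge5$, any homeomorphism satisfying the inclusion in Theorem* (4.3) *has*
$$1-\varphi(1-s)\ge s^{\log_3(7/3)}\qquad\text{for }s=3^{-j},\ j\geq 1,$$
*and so is not Lipschitz.*

*Proof.* Let $A_0=GF(2)$. Let $A_j$ consist of the vectors $(z^1,\dots,z^7)$, with each block $z^i\in A_{j-1}$, such that the blocks of odd weight form a cycle of $F_7$. Let $N_j$ be the binary matroid with cycle space $A_j$, and put $M_j=N_j^*$.

Append an overall parity coordinate to $A_j$, and call the resulting matroid $N_j^+$. Then $N_1^+=AG(3,2)$. For $j\ge2$, the matroid $N_j^+$ is obtained from $AG(3,2)$ by $2$-sums with seven copies of $N_{j-1}^+$, along their parity elements.

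A $3$-connected minor of a $2$-sum is isomorphic to a minor of one of the summands [16]. Since $M(K_5)$ has ten elements and $AG(3,2)$ has eight, $N_j^+$ has no $M(K_5)$ minor. Neither does its contraction $N_j$.

A vector of odd weight in $A_j$ has at least three blocks of odd weight. By induction its weight is at least $3^j$, and (4.5) gives the first assertion.

Next we show by induction that a set $S$ meeting the supports of all odd-weight vectors of $A_j$ has at least $3^j$ elements. This is clear for $j=0$. Consider the blocks in which $S$ meets all odd-weight vectors of $A_{j-1}$. They must meet every line of $F_7$, since otherwise we could assemble an odd-weight vector of $A_j$ that avoids $S$. So there are at least three such blocks, and $|S|\ge3^j$.

A cycle of $M_j$ meets each vector of $A_j$ in an even number of elements, so its complement is such a set $S$. This proves the second assertion.

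For $a=\mathbf 1$ and uniform $w$ we obtain $d_Q\le3^{-j}$ and $d_P\ge(3/7)^j$. Likewise $1-\varphi(1-3^{-j})\ge(3/7)^j$. As $\log_3(7/3)<1$, the remaining statements follow. ∎

Theorems (4.3) and (5.2) leave a gap between a power of $1/\log(1/s)$ and a power of $s$. We do not know whether $\varphi$ can be chosen with $\varphi(s)=O(s^{\beta})$ for some $\beta=\beta(t)>0$.
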